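# THE CRITICAL LEARNING RATE OF CONTRASTIVE DIVERGENCE ALGORITHM IN EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

Jiang, Wu, Jin and Wong proved that the time average of the Contrastive Divergence (CD) iterates is consistent when the MCMC runs are long enough and the constant learning rate $\eta$ is small enough. Their estimate sends the iteration number to infinity before the sample size. We study how large $\eta$ can be in this order of limits. The answer is governed by the optimal sub-Gaussian variance proxy $\sigma^2$ of the sufficient statistic. Near a centre of symmetry of a finite exponential family, and for long runs, the threshold is exactly $\eta_c=2/\sigma^2$. Below it the iterates stay at average distance $\mathcal O_p(1/\sqrt n)$ from the true parameter. Above it they spend an exponentially small fraction of their time near the true parameter, even if they start there and it is linearly stable. For Boltzmann machines on bipartite graphs, the time average loses consistency at the same threshold. On the complete bipartite graph $K_{N,N}$ the threshold is about $5.51/N$, although linear stability persists up to $\eta=2$. Just below this threshold, CD succeeds from starting points at which exact gradient ascent fails. Without symmetry, the best universal condition is $\eta\sigma^2<1$.

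## 1. Introduction.

1.1. *Contrastive Divergence with a Constant Learning Rate.* Let $p_0$ be a positive probability mass function on a finite set $\mathcal X$, let $\phi:\mathcal X\to\mathbb R^d$, and put

$$p_\theta(x)=p_0(x)e^{\theta^T\phi(x)-\Lambda(\theta)},\qquad \Lambda(\theta)=\log\mathbb E_0e^{\theta^T\phi(X)}.\tag{1.1}$$

We observe $X_1,\dots,X_n$ drawn independently from $p_{\theta_\star}$ and write $\bar\phi=\frac1n\sum_i\phi(X_i)$. Let $k_\theta$ be a Markov kernel that preserves $p_\theta$. At iteration $t$, Hinton's CD-$m$ algorithm [1] moves each $X_i$ independently by $m$ steps of $k_{\theta_t}$ and computes the average $Y_t$ of $\phi$ over the $n$ outputs. It then sets

$$\theta_{t+1}=\Pi_\Theta\big(\theta_t+\eta(\bar\phi-Y_t)\big),\tag{1.2}$$

where $\Pi_\Theta$ is the projection onto a compact convex set $\Theta$. Exact gradient ascent uses $\nabla\Lambda(\theta_t)$ in place of $Y_t$.

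Jiang, Wu, Jin and Wong [2] studied the time average $\bar\theta_t=\frac1t\sum_{s<t}\theta_s$. They showed that $\limsup_t\|\bar\theta_t-\theta_\star\|\to0$ in probability as $n\to\infty$, under a joint condition on $m$ and $\eta$. That condition can be met by a large $m$ exactly when

$$\eta<2\lambda_{\min}/\lambda_{\max}^2,\tag{1.3}$$

where $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $\nabla^2\Lambda$ over $\Theta$.

1.2. *How Large Can the Learning Rate Be?* Optimization theory suggests two replacements for (1.3): the smoothness bound $2/\lambda_{\max}$ and the linear stability bound $2/\|\nabla^2\Lambda(\theta_\star)\|$. In general neither is the threshold. Between them the mean update can have several attractors. Because $t\to\infty$ is taken first, rare Monte Carlo fluctuations carry the chain from one attractor to another, and they decide where it spends its time.

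The outcome can be computed when $\phi(X)$ has a symmetric law under $p_0$. Consider the idealized case in which $\bar\phi=0$, the sampler is exact and there is no projection. A step from $u$ to $v$ has probability

$$\mathbb P_0\big(Y=(u-v)/\eta\big)\,e^{n[u^T(u-v)/\eta-\Lambda(u)]},$$

where $Y$ is an average of $n$ independent copies of $\phi(X)$. Define

$$U(u):=\|u\|^2/\eta-\Lambda(u).\tag{1.4}$$

Multiplying the step probability by $e^{-nU(u)}$ gives $\mathbb P_0(Y=(u-v)/\eta)\,e^{-nu^Tv/\eta}$, which is symmetric in $u$ and $v$. So the idealized chain is reversible with respect to $e^{-nU}$ at every learning rate. The origin is its most probable state as long as $\Lambda(u)<\|u\|^2/\eta$ for all $u\ne0$, and this is a sub-Gaussian inequality. We prove that the same criterion governs the actual algorithm (1.2), which need not be reversible.

1.3. *Theoretical Studies on the Learning Rate.* Yuille [3] and Jiang, Wu and Wong [4] analyzed CD with decreasing learning rates. Glaser, Huang and Gretton [5] improved the rate $n^{-1/3}$ of [2] to $\sqrt{\log n/n}$, and obtained $n^{-1/2}$ for online CD. Like [2], they work with the strong convexity and smoothness constants of $\Lambda$ on $\Theta$. None of these papers locates the learning rate at which consistency is lost.

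For deterministic gradient descent, Meng, Orvieto, Cao and De Sa [6] found stable cycles below the linear stability bound in logistic regression. Goujaud, Taylor and Dieuleveut [7] studied convex objectives with a quadratic upper bound, which is what a sub-Gaussian inequality imposes on $\Lambda$.

The selection of an attractor by small noise is the subject of the Freidlin–Wentzell theory [8], developed in discrete time by Kifer [9]. Sections 3.2–3.4 adapt its ideas. Azizian, Iutzeler, Malick and Mertikopoulos [10] applied that theory to stochastic gradient descent as $\eta\to0$, whereas here $\eta$ is fixed and the objective is concave. The reversibility calculation above resembles Peretto's calculation for synchronously updated neural networks [11].

1.4. *Organization of Paper.* Section 2 states the results. Section 3 assigns a large deviation cost to each path of the chain, shows that reversing a path changes its cost by a difference of values of $U$, and deduces that the chain concentrates on the global minimizers of $U$. It then computes the time average. Section 4 treats the complete bipartite Boltzmann machine and constructs an asymmetric family. Section 5 discusses the scope of the results.

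## 2. Main Result.

We use three assumptions.

(B1) $\mathcal X$ is finite and $\nabla^2\Lambda$ is positive definite. The set $\Theta$ is convex and compact, and $\theta_\star$ lies in its interior.

(B2) The kernel $k_\theta$ is measurable in $\theta$ and preserves $p_\theta$. For some $\alpha<1$ and all $\theta\in\Theta$, its operator norm on the mean-zero functions in $\mathcal L_2(p_\theta)$ is at most $\alpha$.

These are assumptions (A1) and (A3) of [2] on a finite sample space. The random-scan Gibbs sampler on $\{-1,+1\}^p$ satisfies (B2).

(B3) Under $p_0$, the vectors $\phi(X)$ and $-\phi(X)$ have the same law.

Equivalently, $\Lambda$ is even.

DEFINITION 2.1 (variance proxy). *The optimal sub-Gaussian variance proxy at $\theta$ is*

$$\sigma^2(\theta):=\sup_{u\ne0}\frac{2[\Lambda(\theta+u)-\Lambda(\theta)-u^T\nabla\Lambda(\theta)]}{\|u\|^2}.$$

*Under (B3), the critical learning rate is*

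$$\eta_c:=\frac2{\sigma^2(0)}=\inf_{u\neq0}\frac{\|u\|^2}{\Lambda(u)}.$$

Write $\langle Z_s\rangle:=\limsup_{t\to\infty}\frac1t\sum_{s<t}Z_s$. Let $B_R$ be the closed ball of radius $R$ about $0$, and let $\mathcal M$ be the set of global minimizers of $U$. In the three theorems below, the starting point $\theta_0\in\Theta$ is arbitrary.

THEOREM 2.1. *Assume (B1), (B2) and (B3), and fix $\eta>0$. Suppose $\Theta\supseteq B_R$, where $R$ is a constant depending only on the family and $\eta$.*

*(a) For every $\delta>0$ there are $r,c>0$ and $m_0$ such that, if $\|\theta_\star\|\le r$ and $m\ge m_0$,*

$$\lim_{n\to\infty}\mathbb P\Big(\big\langle\mathbb I(\operatorname{dist}(\theta_s,\mathcal M)>\delta)\big\rangle\le e^{-cn}\Big)=1.$$

*(b) If $\eta<\eta_c$, there are $r>0$ and $m_0$ such that, if $\|\theta_\star\|\le r$ and $m\ge m_0$,*

$$\limsup_{t\to\infty}\|\bar\theta_t-\theta_\star\|\le\langle\|\theta_s-\theta_\star\|\rangle=\mathcal O_p(1/\sqrt n).\tag{2.1}$$

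*(c) If $\eta>\eta_c$, there are $r,c>0$ and $m_0$ such that, if $\|\theta_\star\|\le r$ and $m\ge m_0$,*

$$\lim_{n\to\infty}\mathbb P\Big(\big\langle\mathbb I(\|\theta_s-\theta_\star\|\le r)\big\rangle\le e^{-cn}\Big)=1.$$

Thus the random walk around the maximum likelihood estimate described in [2] ends at $\eta_c$. Averaging could in principle cancel the resulting oscillations. In Boltzmann machines it does not.

DEFINITION 2.2 (bipartite Boltzmann machine). *Let $G=(\mathcal V,\mathcal E)$ be a bipartite graph with at least one edge. The fully-visible Boltzmann machine on $G$ is the family (1.1) with $p_0$ uniform on $\{-1,+1\}^{\mathcal V}$ and $\phi(x)=(x_ix_j)_{ij\in\mathcal E}$. The fractional arboricity $a(G)$ is the maximum of $|\mathcal E'|/(|\mathcal V'|-1)$ over subgraphs $(\mathcal V',\mathcal E')$ with at least two vertices.*

Flipping all spins on one side of $G$ verifies (B3). Also $\nabla^2\Lambda(0)=I_d$, so the linear stability bound at the origin is $2$ for every $G$.

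THEOREM 2.2. *For the Boltzmann machine on a bipartite graph $G$,*

$$\frac{2}{a(G)}\le\eta_c\le\frac{4\log2}{a(G)}.$$

*If $\eta>\eta_c$ in the setting of Theorem 2.1, there are an edge $e$ and a constant $\Gamma>1$ with the following property. Let $\theta_\star$ have coupling $w$ on $e$ and $0$ elsewhere. For every sufficiently small $w>0$ and all $m\ge m_0(w)$, the $e$-th component of the time average satisfies*

$$\lim_{n\to\infty}\mathbb P\Big(\liminf_{t\to\infty}\bar\theta_t^{(e)}\ge\Gamma w\Big)=1.$$

Without symmetry, the constant $2$ in the definition of $\eta_c$ has to be lowered to $1$.

THEOREM 2.3. *(a) Assume (B1) and (B2). If $\eta\sigma^2(\theta_\star)<1$, then (2.1) holds for every $m\ge1$.*

*(b) For every $A>1$ there are a family, a box $\Theta$ and a parameter $\theta_\star$ satisfying (B1), with $\sigma^2(\theta_\star)<A$ and $\|\nabla^2\Lambda(\theta_\star)\|$ arbitrarily small, for which the following holds at $\eta=1$. For all kernels satisfying (B2) and all sufficiently large $m$,*

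$$\lim_{n\to\infty}\mathbb P\Big(\liminf_{t\to\infty}\|\bar\theta_t-\theta_\star\|\ge1\Big)=1.$$

Part (a) is a short consequence of the data-processing inequality that motivated CD in [1]. We include it to show that the construction in (b) is optimal.

## 3. Proof.

Subsections 3.1 and 3.2 use only (B1) and (B2). Subsections 3.3–3.5 also use (B3). Subsection 3.6 proves the theorems, except for Theorem 2.3(b), which is proved in Section 4.2. Throughout, $M:=\max_x\|\phi(x)\|$. Constants may depend on the family, $\eta$ and $\Theta$.

3.1. *Conditioning on the Data Sample.* We condition on the data. Let $\mathcal F_t$ be the history up to and including $\theta_t$. Suppose that the variables $Z_s$ are uniformly bounded and $\mathcal F_{s+T}$-measurable for a fixed $T$. The martingale law of large numbers, applied to each residue class modulo $T$, gives

$$\frac1t\sum_{s<t}\big(Z_s-\mathbb E[Z_s|\mathcal F_s]\big)\to0\quad\text{a.s.}\tag{3.1}$$

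Applying (B2) to the centred indicator of a point $y$ gives

$$\epsilon_m:=\sup_{\theta\in\Theta}\max_{x,y}\left|\frac{k^m_\theta(x,y)}{p_\theta(y)}-1\right|\le\frac{\alpha^m}{\min_{\theta\in\Theta,\,x}p_\theta(x)}\longrightarrow0.$$

We call a run *$\epsilon$-regular* if $\|\bar\phi\|$, $\epsilon_m$ and $1/n$ are all at most $\epsilon$. Under (B3) we have $\nabla\Lambda(0)=0$. In that case, for small $\|\theta_\star\|$ and large $m$, the run is $\epsilon$-regular with probability tending to $1$.

Let $q_\theta$ be the law obtained from $p_{\theta_\star}$ by $m$ steps of $k_\theta$, and let $\hat p$ be the empirical distribution of the data. Put

$$g(\theta):=\nabla\Lambda(\theta_\star)-\mathbb E_{q_\theta}\phi,\qquad\zeta_n:=\|\hat p-p_{\theta_\star}\|_1+n^{-1/2}=\mathcal O_p(n^{-1/2}).$$

LEMMA 3.1. *Suppose that, for some $\gamma\in(0,1]$ and all $\theta$ in a closed set $B\subseteq\Theta$,*

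$$\|\theta+\eta g(\theta)-\theta_\star\|\le(1-\gamma)\|\theta-\theta_\star\|.\tag{3.2}$$

*Then, almost surely,*

$$\gamma\langle\|\theta_s-\theta_\star\|\rangle\le2\eta M\zeta_n+\operatorname{diam}(\Theta)\langle\mathbb I(\theta_s\notin B)\rangle.$$

PROOF. The conditional mean of $\bar\phi-Y_s$ is within $2M\|\hat p-p_{\theta_\star}\|_1$ of $g(\theta_s)$. The expected distance of $Y_s$ from its conditional mean is at most $M/\sqrt n$. Since $\Pi_\Theta$ is nonexpansive,

$$\mathbb E\big[\|\theta_{s+1}-\theta_\star\|\,\big|\,\mathcal F_s\big]\le(1-\gamma)\|\theta_s-\theta_\star\|+2\eta M\zeta_n+\operatorname{diam}(\Theta)\mathbb I(\theta_s\notin B).$$

Average over $s$ and use (3.1). □

3.2. *The Cost of a Path.* Let $P$ be the convex hull of $\phi(\mathcal X)$. For $\mu\in P$, the convex conjugate of $\Lambda$ is

$$\Lambda^*(\mu)=\min\{\mathrm{KL}(q\|p_0):\mathbb E_q\phi=\mu\}\ge0.\tag{3.3}$$

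It is smooth in the interior of $P$. It is continuous on $P$, as is every finite closed convex function on a polytope [12, Theorem 10.2]. Define

$$D(\mu,u):=\Lambda(u)+\Lambda^*(\mu)-u^T\mu.$$

Then $D\ge0$, with equality exactly when $\mu=\nabla\Lambda(u)$.

DEFINITION 3.1 (path and cost). *A path of length $\ell$ with controls $\mu_0,\dots,\mu_{\ell-1}\in P$ is a sequence with $u_0\in\Theta$ and $u_{s+1}=\Pi_\Theta(u_s-\eta\mu_s)$. Its cost is $\sum_{s<\ell}D(\mu_s,u_s)$. It is free if $u_{s+1}=u_s-\eta\mu_s$ for every $s$.*

LEMMA 3.2. *Given $T$ and $\kappa>0$, there is $\epsilon>0$ such that every $\epsilon$-regular run satisfies the following, conditionally on $\mathcal F_t$, for all $t$ and all $\ell\le T$.*

*(a) For any path of length $\ell$ and cost $b$ starting at $\theta_t$, the chain stays within distance $\kappa$ of the path with probability at least $e^{-n(b+\kappa)}$.*

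*(b) The path starting at $\theta_t$ with controls $Y_t,\dots,Y_{t+\ell-1}$ stays within distance $\kappa$ of the chain. For every $b$, its cost is at least $b$ with probability at most $e^{-n(b-\kappa)}$.*

PROOF. For any path starting at $\theta_t$, nonexpansiveness gives

$$\|\theta_{t+s}-u_s\|\le\eta\sum_{j<s}\big(\epsilon+\|Y_{t+j}-\mu_j\|\big).\tag{3.4}$$

We use the method of types [13, Section 2.1]. There are at most $(n+1)^{|\mathcal X|}$ empirical distributions $q$ of $n$ points. For independent draws from $p_\theta$, each has probability between $(n+1)^{-|\mathcal X|}e^{-n\mathrm{KL}(q\|p_\theta)}$ and $e^{-n\mathrm{KL}(q\|p_\theta)}$. For the MCMC outputs, these bounds change by factors $(1-\epsilon)^n$ and $(1+\epsilon)^n$. Moreover,

$$\mathrm{KL}(q\|p_\theta)=D(\mathbb E_q\phi,\theta)+\big[\mathrm{KL}(q\|p_0)-\Lambda^*(\mathbb E_q\phi)\big],$$

and the bracket is nonnegative.

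A sequence of $\ell$ empirical distributions determines the next $\ell$ iterates. For (b), sum the upper bound over the at most $(n+1)^{T|\mathcal X|}$ sequences that give cost at least $b$.

For (a), round the minimizer in (3.3) for each $\mu_s$ to an empirical distribution. Its mean is within $o(1)$ of $\mu_s$ and its bracket is $o(1)$ as $n\to\infty$, uniformly in $\mu_s$. Apply the lower bound to this sequence.

In both cases, (3.4) and the uniform continuity of $D$ on $P\times\Theta$ make the total error in the exponent smaller than $n\kappa$ once $\epsilon$ is small. □

3.3. *Reversal of Paths.* Assume (B3). Then $P=-P$, the origin is interior to $P$, and $\Lambda^*$ and $U$ are even. The critical set of $U$ is

$$\mathcal K:=\{u:2u=\eta\nabla\Lambda(u)\}\subseteq B_{\eta M/2}.$$

LEMMA 3.3. *If $\mu\in P$ and $v=u-\eta\mu$, then*

$$U(u)+D(\mu,u)=U(v)+D(-\mu,v).\tag{3.5}$$

*In particular, $U(u-\eta\nabla\Lambda(u))\le U(u)$, with equality exactly when $u\in\mathcal K$.*

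PROOF. Both sides of (3.5) equal $\Lambda^*(\mu)+u^Tv/\eta$. For $\mu=\nabla\Lambda(u)$, the decrease of $U$ is $D(-\mu,v)$. This vanishes exactly when $\nabla\Lambda(v)=\nabla\Lambda(-u)$, that is, when $v=-u$. □

We now choose $R$. Take $R_0\ge1+\eta M/2$ so that $\Lambda\ge1+\eta M^2/2$ outside $B_{R_0}$. For $u\notin B_{R_0}$ and $u^+=\Pi_\Theta(u-\eta\mu)$, we have $\|u^+\|\le\|u-\eta\mu\|$ because $0\in\Theta$. Hence

$$D(\mu,u)\ge\Lambda(u)-u^T\mu\ge1+\frac{\|u^+\|^2-\|u\|^2}{2\eta}.\tag{3.6}$$

Since $P$ contains a ball about $0$, there is a constant $b_0$, independent of $\Theta\supseteq B_{R_0}$, such that any two points of $B_{R_0}$ are joined by a straight path of cost at most $b_0$. Set

$$R_1^2:=(R_0+\eta M)^2+2\eta(b_0+1),\qquad R:=R_1+\eta M.$$

Summing (3.6) over the steps after the most recent visit to $B_{R_0}$ shows that

$$\text{every path from }B_{R_0}\text{ of cost at most }b_0+1\text{ stays in }B_{R_1}\text{ and is free.}\tag{3.7}$$

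For $u,v\in B_{R_0}$, let $V(u,v)\le b_0$ be the infimum of the costs of paths from $u$ to $v$. It obeys the triangle inequality. Nearly optimal paths are free by (3.7), so they can be reversed. Then (3.5) gives

$$U(u)+V(u,v)=U(v)+V(v,u).\tag{3.8}$$

A compact zero set of finitely many real-analytic functions on $\mathbb R^d$ has finitely many connected components, and any two points of a component are joined by a rectifiable curve within it [14]. This applies to $\mathcal K$. Merge each component with its negative, and call the resulting sets the *classes* $\mathcal K_1,\dots,\mathcal K_J$. The function $U$ takes a constant value $U_j$ on $\mathcal K_j$, and $\mathcal M$ is a union of classes. Let $\mathcal N_j(\rho)$ be the open $\rho$-neighborhood of $\mathcal K_j$, and let $\mathcal N(\rho)=\bigcup_j\mathcal N_j(\rho)$.

LEMMA 3.4. *(a) The function $V$ takes a constant value $V_{ij}$ on $\mathcal K_i\times\mathcal K_j$.*

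*(b) For $\tau>0$ and all sufficiently small $\rho$, we have $V\ge V_{ij}-\tau$ on $\mathcal N_i(2\rho)\times\mathcal N_j(2\rho)$. Moreover, for some $T$, every point of $\mathcal N_i(\rho)$ is joined to $\mathcal K_j$ by a path of length at most $T$ and cost at most $V_{ij}+\tau$.*

*(c) For $\rho>0$ and all sufficiently large $T$, every path with $u_1,\dots,u_T\notin\mathcal N(\rho)$ costs at least $b_0+1$.*

PROOF. For $y\in\mathcal K$, the step $y\to-y$ costs nothing. Let $u$ and $v$ be within a small distance $\rho$ of $y$. The controls of the path $u\to-y\to v$ are within $\mathcal O(\rho)$ of $\nabla\Lambda(u)$ and $\nabla\Lambda(-y)$, respectively. These gradients lie in a compact subset of the interior of $P$, where $D$ is smooth. So the path costs $\mathcal O(\rho^2)$, uniformly in $y$.

Cutting a rectifiable curve in $\mathcal K$ into $k$ equal pieces now gives a path of cost $\mathcal O(1/k)$ between its ends. Thus $V$ vanishes within each class. Part (a) and the first claim of (b) follow from the triangle inequality.

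For the second claim, cover $\mathcal K_i$ by finitely many $\rho$-balls centred in $\mathcal K_i$. Move to a nearest centre in two steps, then follow a fixed, nearly optimal path from that centre.

For (c), consider first a path of cost zero. By (3.6) it reaches $B_{R_0}$ in a bounded number of steps. By (3.7) it is then free and stays in $B_{R_1}$. By Lemma 3.3 and compactness, $U$ decreases by a fixed positive amount at each later step taken outside $\mathcal N(\rho)$. Hence, for some $T_0$, no path of length $T_0$ and cost zero avoids $\mathcal N(\rho)$. The paths of that length which avoid this open set form a compact set, so their costs are bounded away from zero. Cut a long path into blocks of length $T_0$. □

3.4. *Selection of the Global Minimizers.* The next lemma compares the time spent near different classes by counting passages between them.

LEMMA 3.5. *Let $U_{\min}=\min U$. For every sufficiently small $\delta>0$ there is $\epsilon>0$ such that every $\epsilon$-regular run satisfies*

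$$\big\langle\mathbb I(U(\theta_s)>U_{\min}+\delta)\big\rangle\le e^{-n\delta/2}\quad\text{a.s.}$$

PROOF. Take $\delta<1$ smaller than every nonzero $U_j-U_{\min}$, and put $\tau=\delta/(20J)$. Choose $\rho\le1/2$ as in Lemma 3.4(b), so small that the sets $\mathcal N_j(2\rho)$ are disjoint and $U\le U_j+\tau$ on each. Choose $T$ to satisfy Lemma 3.4(b) and (c). Apply Lemma 3.2 with $\kappa<\min(\tau,\rho/2)$ so small that $U$ changes by at most $\tau$ over distance $\kappa$ in $\Theta$.

Write $\mathcal N_j=\mathcal N_j(\rho)$ and $\mathcal N=\mathcal N(\rho)$. The following conditional probability bounds hold for the next $T$ iterates.

1. From any state, the chain avoids $\mathcal N$ with probability at most $e^{-n(b_0+1-\tau)}$.
2. From $\mathcal N_i$, it visits $\mathcal N_j$, $j\neq i$, with probability at least $e^{-n(V_{ij}+2\tau)}$.
3. From $\mathcal N_j$, it visits $\mathcal N_i$ with probability at most $Te^{-n(V_{ji}-2\tau)}$.
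4. From $\mathcal N_j$ with $U_j=U_{\min}$, it visits $\{U>U_{\min}+\delta\}$ with probability at most $Te^{-n(\delta-3\tau)}$.

The first three follow directly from Lemmas 3.2 and 3.4. In the fourth, the path of Lemma 3.2(b) raises $U$ by at least $\delta-2\tau$. By (3.5) and (3.7), it costs at least that much.

Fix an outcome for which (3.1) holds for these finitely many events. Pass to a sequence of times along which the limit superior in the lemma is attained and the fraction of time spent in each $\mathcal N_j$ converges. Call these limits $\nu_j$.

Split the classes into nonempty groups $\mathcal A$ and $\mathcal B$. A *passage* from $\mathcal A$ to $\mathcal B$ begins at time $s$ if $\theta_s$ lies in a neighborhood from $\mathcal A$ and the next visit to $\mathcal N$ is to a neighborhood from $\mathcal B$. Passages in the two directions alternate, so their numbers differ by at most one.

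For $i\in\mathcal A$ and $j\in\mathcal B$, each occurrence of event 2 contains a passage from $\mathcal A$ to $\mathcal B$, and each passage is counted at most $T$ times in this way. Each passage from $\mathcal B$ to $\mathcal A$ begins with event 1 or event 3. Since $V_{ji}\le b_0$, (3.1) gives

$$\frac1T\max_{i\in\mathcal A,\,j\in\mathcal B}\nu_ie^{-n(V_{ij}+2\tau)}\le(T+1)\sum_{i\in\mathcal A,\,j\in\mathcal B}\nu_je^{-n(V_{ji}-2\tau)}.$$

Choose the pair $(i,j)$ that gives the largest term on the right. By (3.8), $V_{ij}-V_{ji}=U_j-U_i$. Therefore, once $n$ is large,

$$\nu_ie^{nU_i}\le T(T+1)J^2e^{4n\tau}\,\nu_je^{nU_j}\le e^{5n\tau}\,\nu_je^{nU_j}.$$

Sort the numbers $\nu_je^{nU_j}$ in decreasing order, and take each proper initial segment in turn as $\mathcal A$. It follows that consecutive numbers differ by a factor of at most $e^{5n\tau}$. Comparison with a class in $\mathcal M$ now yields

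$$\nu_i\le e^{5Jn\tau}e^{-n(U_i-U_{\min})}\le e^{-3n\delta/4}\qquad\text{whenever }U_i>U_{\min}.$$

Finally, suppose that $U(\theta_s)>U_{\min}+\delta$. Then the preceding $T$ iterates avoid $\mathcal N$, or include a visit to some $\mathcal N_i$ with $U_i>U_{\min}$, or include a time at which event 4 begins. The frequency of such $s$ is at most

$$e^{-n(b_0+1-\tau)}+TJe^{-3n\delta/4}+T^2e^{-n(\delta-3\tau)}.$$

This is at most $e^{-n\delta/2}$ for large $n$. The requirements on $n$ are met by decreasing $\epsilon$. □

3.5. *The Time Average.* Near a nonzero $y\in\mathcal M$, the chain alternates approximately between $y$ and $-y$. Its time average is determined by the midpoint of this oscillation. Write $H=\nabla^2\Lambda$.

LEMMA 3.6. *There are constants $C,\epsilon>0$ such that every $\epsilon$-regular run satisfies*

$$\limsup_{t\to\infty}\Big\|\bar\theta_t-\frac1t\sum_{s<t}H(\theta_s)^{-1}\bar\phi\Big\|\le C\big(\|\bar\phi\|^2+\epsilon_m+n^{-1/2}\big)\quad\text{a.s.}$$

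PROOF. Put $\omega=\epsilon_m+n^{-1/2}$, and define bounded errors $\xi_s$ by

$$\theta_{s+1}=\theta_s+\eta(\bar\phi-\nabla\Lambda(\theta_s))+\xi_s.$$

If $\theta_s\in B_{R_0}$, the projection is inactive and $\mathbb E[\|\xi_s\|\,|\mathcal F_s]\le\eta M\omega$. By Lemma 3.5, the other times have exponentially small frequency. Hence $\langle\|\xi_s\|\rangle=\mathcal O(\omega)$.

Let $z_s=(\theta_s+\theta_{s+1})/2$. Then

$$-\theta_{s+1}=\theta_s-2z_s,\qquad 2z_s=\eta\nabla U(\theta_s)+\eta\bar\phi+\xi_s.$$

On the convex hull of $\Theta\cup-\Theta$ we have $\nabla^2U\preceq(2/\eta-\lambda)I_d$ for some $\lambda>0$. As $U$ is even, Taylor's inequality gives

$$U(\theta_{s+1})-U(\theta_s)\le-2\lambda\|z_s\|^2+2z_s^T(\bar\phi+\xi_s/\eta)\le-\lambda\|z_s\|^2+\lambda^{-1}\|\bar\phi+\xi_s/\eta\|^2.$$

Averaging shows that $\langle\|z_s\|^2\rangle=\mathcal O(\|\bar\phi\|^2+\omega)$.

Since $\nabla\Lambda$ is odd and $H$ is even,

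$$\nabla\Lambda(\theta_s)+\nabla\Lambda(\theta_{s+1})=2H(\theta_s)z_s+\mathcal O(\|z_s\|^2),\qquad H(\theta_{s+1})=H(\theta_s)+\mathcal O(\|z_s\|).$$

Adding two consecutive updates gives

$$z_{s+1}-z_s=\eta\big(\bar\phi-H(\theta_s)z_s\big)+\tfrac12(\xi_s+\xi_{s+1})+\mathcal O(\|z_s\|^2).$$

Consequently,

$$H(\theta_{s+1})^{-1}z_{s+1}-H(\theta_s)^{-1}z_s=\eta\big(H(\theta_s)^{-1}\bar\phi-z_s\big)+\mathcal O\big(\|z_s\|^2+\|z_{s+1}\|^2+\|\xi_s\|+\|\xi_{s+1}\|\big).$$

Average over $s<t$. The left side telescopes, and $\frac1t\sum_{s<t}z_s=\bar\theta_t+\mathcal O(1/t)$. □

3.6. *Proof of the Main Theorems.*

PROOF OF THEOREM 2.1. The sets $\{U\le U_{\min}+\delta\}$ shrink to $\mathcal M$ as $\delta\downarrow0$, so Lemma 3.5 gives (a). If $\eta>\eta_c$, then $U_{\min}<0=U(0)$. Thus $0\notin\mathcal M$, and (c) follows from (a).

If $\eta<\eta_c$, then $U(u)\ge(1/\eta-1/\eta_c)\|u\|^2$, so $\mathcal M=\{0\}$. Also $0\prec\eta H(0)\preceq\eta\sigma^2(0)I_d\prec2I_d$. Hence $\|I_d-\eta H\|\le1-2\gamma$ on some ball $B_\delta$, for some $\gamma>0$. For $\theta,\theta_\star\in B_\delta$,

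$$\big\|\theta-\theta_\star-\eta\big(\nabla\Lambda(\theta)-\nabla\Lambda(\theta_\star)\big)\big\|\le(1-2\gamma)\|\theta-\theta_\star\|.$$

Invariance of $p_\theta$ gives

$$q_\theta(y)-p_\theta(y)=\sum_x[p_{\theta_\star}(x)-p_\theta(x)][k_\theta^m(x,y)-p_\theta(y)],$$

and therefore

$$\|\mathbb E_{q_\theta}\phi-\nabla\Lambda(\theta)\|\le M\epsilon_m\|p_{\theta_\star}-p_\theta\|_1\le M^2\epsilon_m\|\theta-\theta_\star\|.$$

So (3.2) holds on $B_\delta$ for large $m$. Part (b) follows from (a) and Lemma 3.1. □

PROOF OF THEOREM 2.2. Write $a=a(G)$. By Edmonds' description of the forest polytope [15], a nonnegative edge vector is a mixture of indicators of forests if its sum over every nonempty subgraph $(\mathcal V',\mathcal E')$ is at most $|\mathcal V'|-1$. Hence some random forest $F$ contains each edge with probability $1/a$. On a forest, the statistics $x_ix_j$ are independent fair signs under $p_0$. Let $u_F$ be $u$ with its entries off $F$ set to zero. By convexity,

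$$\Lambda(u)\le\mathbb E\Lambda(au_F)\le\tfrac12a^2\,\mathbb E\|u_F\|^2=\tfrac12a\|u\|^2.$$

This gives $\eta_c\ge2/a$.

Next take a subgraph attaining $a$, and let $u=\beta\mathbf 1_{\mathcal E'}$. The configurations that are constant on $\mathcal V'$ give $\Lambda(u)\ge\beta|\mathcal E'|-(|\mathcal V'|-1)\log2$. The choice $\beta=2\log2/a$ yields $\eta_c\le4\log2/a$.

We turn to the structure of $\mathcal M$. The power series of $e^{\Lambda(u)}$ has nonnegative coefficients, so $U(|u|)\le U(u)$, with absolute values taken entrywise. Griffiths' inequality [16] states that $\operatorname{Cov}_u(\phi_e,\phi_f)\ge0$ when $u\ge0$. Thus the mixed second derivatives of $U$ are nonpositive on the nonnegative orthant, and there

$$U(u\wedge v)+U(u\vee v)\le U(u)+U(v).\tag{3.9}$$

As in [17], the minimizers of $U$ over any box in this orthant are closed under $\wedge$ and $\vee$. By compactness, they have a least and a greatest element. Let $\underline u$ be the least minimizer over the whole orthant. Every $u\in\mathcal M$ satisfies $|u|\ge\underline u$.

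If $\eta>\eta_c$, then $\underline u\ne0$. Choose an edge $e$ with $\underline u^{(e)}>0$. At $u\in\mathcal M$ we have $\mathbb E_u\phi_e=2u^{(e)}/\eta$. Since $\phi_e^2=1$,

$$\big(H(u)^{-1}\big)_{ee}\ge\frac1{H(u)_{ee}}\ge\Gamma_0:=\frac1{1-(2\underline u^{(e)}/\eta)^2}>1.\tag{3.10}$$

Fix $1<\Gamma<\Gamma_1<\Gamma_0$. The entry $(H^{-1})_{ee}$ exceeds $\Gamma_1$ in a neighborhood of $\mathcal M$. For $\theta_\star=w\mathbf 1_e$ we have $\bar\phi=\tanh(w)\mathbf 1_e+o_p(1)$. For small $w$ and large $m$, Lemmas 3.5 and 3.6 give

$$\liminf_{t\to\infty}\bar\theta_t^{(e)}\ge\Gamma_1\tanh w-C(w^2+\epsilon_m)-o_p(1).$$

The deterministic part exceeds $\Gamma w$ if we take $w$ small and then $m$ large. □

PROOF OF THEOREM 2.3(a). Put $u=\theta-\theta_\star$ and $K=\mathrm{KL}(q_\theta\|p_{\theta_\star})$. The data-processing inequality gives

$$K+u^Tg(\theta)=\mathrm{KL}(q_\theta\|p_\theta)-\mathrm{KL}(p_{\theta_\star}\|p_\theta)\le0.$$

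The variational formula for relative entropy, applied to linear functions of $\phi$, gives $\|g(\theta)\|^2\le2\sigma^2(\theta_\star)K$. Hence

$$\|u+\eta g(\theta)\|^2\le\|u\|^2-2\eta\big(1-\eta\sigma^2(\theta_\star)\big)K.$$

In the norm $\|\nu\|_\theta^2=\sum_x\nu(x)^2/p_\theta(x)$, assumption (B2) gives $\|q_\theta-p_\theta\|_\theta\le\alpha\|p_{\theta_\star}-p_\theta\|_\theta$. So $\|q_\theta-p_{\theta_\star}\|_\theta\ge(1-\alpha)\|p_{\theta_\star}-p_\theta\|_\theta$. These norms are equivalent to $\|\cdot\|_1$, uniformly on $\Theta$, and $M\|p_{\theta_\star}-p_\theta\|_1\ge\lambda_{\min}\|u\|$. By Pinsker's inequality, $K\ge c\|u\|^2$ for some $c>0$. Thus (3.2) holds on all of $\Theta$, and Lemma 3.1 applies. □

## 4. Examples.

4.1. *Complete Bipartite Boltzmann Machine.* Let $G=K_{N,N}$. Define

$$h(y)=\tfrac{1+y}2\log(1+y)+\tfrac{1-y}2\log(1-y),\qquad A_c:=\min_{0<y\le1}\frac{8h(y)}{y^4}=5.510\ldots$$

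PROPOSITION 4.1. *As $N\to\infty$, $N\eta_c\to A_c$. Let $\eta=A/N$, with $A$ fixed and $N$ sufficiently large, in the setting of Theorem 2.1.*

*(a) If $A>A_c$, Theorem 2.2 holds with $\Gamma=25$.*

*(b) If $4.1\le A<A_c$, there is a set $\mathcal S$ with nonempty interior, bounded away from $0$, such that exact gradient ascent never leaves $\mathcal S\cup-\mathcal S$ when $\|\bar\phi\|$ is small. For small $\|\theta_\star\|$ and large $m$, CD started in $\mathcal S$ nevertheless satisfies (2.1).*

PROOF. The least minimizer $\underline u$ is invariant under the automorphisms of $G$, so all its entries are equal. To compute $\eta_c$, it therefore suffices to consider $u=(\beta/N)\mathbf 1$ with $\beta>0$. For this vector, $\|u\|=\beta$.

Summing over the magnetizations of the two sides gives, by the method of types,

$$\Lambda(u)\le N\psi(\beta)+2\log(N+1),\qquad\psi(\beta):=\max_{0\le y\le1}[\beta y^2-2h(y)],$$

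and $\Lambda(u)/N\to\psi(\beta)$ locally uniformly. For $\beta\le1/2$, sub-Gaussianity of sums of signs gives $\Lambda(u)\le-\frac12\log(1-\beta^2)\le\beta^2$. It follows that

$$\frac1{N\eta_c}\to\sup_{\beta>0}\frac{\psi(\beta)}{\beta^2}=\sup_{0<y\le1}\frac{y^4}{8h(y)}=\frac1{A_c}.$$

For (a), write $\underline u=(\beta_N/N)\mathbf 1$, where $\beta_N\le A/2$. Every limit point $\beta$ of $\beta_N$ minimizes $\beta^2/A-\psi(\beta)$. Hence $2\beta/A=y^2$, where $y$ minimizes $2h(y)-Ay^4/4$.

The function $h(y)/y^4$ is convex, as the power series of $h$ shows, and it is decreasing at $0.99$. So its minimizer $y_c$ exceeds $0.99$. For $y<y_c$,

$$2h(y)-Ay^4/4\ge(A_c-A)y^4/4>(A_c-A)y_c^4/4=2h(y_c)-Ay_c^4/4.$$

Thus the minimizing $y$ is at least $y_c$. By (3.10), $\liminf_N\Gamma_0\ge1/(1-0.99^4)>25$.

For (b), let $\beta_1=\operatorname{artanh}(0.9)/0.9$. The derivative of $\beta^2/A-\psi(\beta)$ at $\beta_1$ is $2\beta_1/A-0.81<0$. So for a large fixed $\beta_2$ and all large $N$, the minimizers of $U((\beta/N)\mathbf 1)$ over $\beta\in[\beta_1,\beta_2]$ are interior points of this interval.

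Let $Q=[\beta_1/N,\beta_2/N]^{\mathcal E}$. By (3.9) and symmetry, the least and greatest minimizers of $U$ on $Q$ are constant vectors. Hence all minimizers on $Q$ are interior critical points, and they are fixed by the map $\Phi(u)=\eta\nabla\Lambda(u)-u$.

Let $\mathcal S=\{u\in Q:U(u)\le\min_QU+\delta\}$. For small $\delta$, the level $\min_QU+\delta$ is not a critical value, $\mathcal S\subset B_{R_0}$, and $\Phi(\mathcal S)$ lies in the interior of $Q$. By Lemma 3.3, the compact set $\Phi(\mathcal S)$ then lies in the interior of $\mathcal S$. The exact gradient update is $u\mapsto-\Phi(u)+\eta\bar\phi$, and $\Phi$ is odd. So the update preserves $\mathcal S\cup-\mathcal S$ when $\|\bar\phi\|$ is small. The last assertion is Theorem 2.1(b). □

For comparison, $\lambda_{\max}$ is of order $N^2$ once $\Theta\supseteq B_3$. To see this, put couplings $3/N$ on two disjoint halves of the graph. The halves magnetize independently, so the normalized sum of the statistics on the edges between them has variance of order $N^2$. The four bounds on the learning rate are therefore as follows.

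| Criterion | Bound on $\eta$ |
|---|---|
| Condition (1.3) | $\mathcal O(N^{-4})$ |
| Smoothness, $2/\lambda_{\max}$ | of order $N^{-2}$ |
| Exact threshold $\eta_c$ | $(5.510\ldots+o(1))/N$ |
| Linear stability at the origin | $2$ |

4.2. *An Asymmetric Family.* We build a family in which one fluctuation sets off a cascade of overshoots, each slightly larger than the last. The cascade ends in an oscillation that is much harder to leave than to enter.

PROOF OF THEOREM 2.3(b). Choose $\rho>1$ with $\rho^3<A$, and put $f=(\rho-1)/(4\rho)$. Choose $d\ge3$ with $f(\rho-1)\rho^{2(d-2)}\ge4$. Let $S$ be large. The constants in $\mathcal O(\cdot)$ below depend only on $\rho$ and $d$. Set

$$b_j=S\rho^{j-1}\ \ (j<d),\qquad b=b_d=b_{d-1},\qquad\Theta=\prod_{j=1}^d[-1,b_j],\qquad\theta_\star=0.$$

Let $\phi(x)=x$, and let $e_j$ be the coordinate vectors. The sample space consists of the points below and the origin, which receives the remaining mass.

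| Point | Mass under $p_0$ |
|---|---|
| $x_r=\sqrt S\,\mathbf 1$ | $e^{-dS}$ |
| $x_0=-\rho b_1e_1$ | $e^{-S^2}$ |
| $x_j=\rho(b_je_j-b_{j+1}e_{j+1})$, $1\le j\le d-2$ | $e^{-\rho b_j^2}$ |
| $x_\pm=\pm\rho b(e_{d-1}-e_d)$ | $e^{-b^2}$ each |

The sample space affinely spans $\mathbb R^d$, so (B1) holds.

*Variance proxy.* Every point satisfies $p_0(x)\le e^{-\|x\|^2/(2\rho^3)}$. Hence $\Lambda(u)\le\log(d+3)+\rho^3\|u\|^2/2$. On each fixed ball, $\nabla\Lambda$ and $\nabla^2\Lambda$ tend to $0$ uniformly as $S\to\infty$. Use the first fact outside a large ball and the second inside it. This gives $\limsup_{S\to\infty}\sigma^2(0)\le\rho^3<A$, and also $\nabla^2\Lambda(0)\to0$.

From now on suppose that $\epsilon_m\le1/2$ and $\|\bar\phi\|\le1$. The latter holds with probability tending to $1$. Call $p_0(x)e^{\theta^Tx}$ the *weight* of $x$. Uniformly over $\Theta$, the points $0,x_0,\dots,x_{d-2}$ have weight at most $e^{\mathcal O(S)}$, and $x_r$ has weight between $e^{-\mathcal O(S)}$ and $e^{\mathcal O(S^{3/2})}$. Define

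$$\mathcal T=\{\theta\in\Theta:(\theta^{(d-1)},\theta^{(d)})=(b,-1)\text{ or }(-1,b)\}.$$

*Entering $\mathcal T$.* At each iteration we prescribe one point that all $n$ MCMC runs are to output. If $p_\theta(\{x_+,x_-\})\ge1/2$, we prescribe the likelier of these two points, and the next iterate lies in $\mathcal T$.

Until this happens, we first prescribe $x_r$ for $\lceil2b/\sqrt S\rceil$ iterations. Each output has probability at least $e^{-\mathcal O(S)}$, and every coordinate of $\theta$ ends at $-1$. We then prescribe $x_0$, which has probability at least $e^{-S^2-\mathcal O(S^{3/2})}$, followed by $x_1,\dots,x_{d-2}$. When $x_j$ is prescribed, $\theta^{(j)}=b_j$ and $\theta^{(j+1)}\le d$, so its probability is at least $e^{-\mathcal O(S^{3/2})}$. After $x_{d-2}$, we have $\theta^{(d-1)}=b$ and $\theta^{(d)}\le d$, which forces $p_\theta(x_+)\ge1/2$.

Thus, from any state, the chain reaches $\mathcal T$ within $T=\mathcal O(\sqrt S)$ iterations with probability at least

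$$e^{-n(S^2+\mathcal O(S^{3/2}))}\ge e^{-2nS^2}.$$

*Leaving $\mathcal T$.* In $\mathcal T$, one of $x_\pm$ has weight at least $e^{(\rho-1)b^2}$, and every other point has weight at most $e^{\mathcal O(S^{3/2})}$. Suppose that at most $fn$ outputs differ from the dominant point. Then the last two coordinates of $Y_t$ have the same signs as those of that point, and absolute values at least $(1-2f)\rho b\ge b+2$. The next iterate is again in $\mathcal T$. So the probability of leaving in one iteration is at most

$$2^ne^{-nf[(\rho-1)b^2-\mathcal O(S^{3/2})]}\le e^{-3nS^2}.$$

Entrances and exits alternate. Counting them with (3.1), as in Lemma 3.5, gives $\langle\mathbb I(\theta_s\notin\mathcal T)\rangle\le Te^{-nS^2}$ almost surely. On $\mathcal T$ the last two coordinates sum to $b-1$. Hence $\liminf_t\|\bar\theta_t\|\ge1$ for large $S$ and $n$. □

## 5. Discussion.

The authors of [2] emphasized that the limits $t\to\infty$ and $n\to\infty$ must be kept apart. Our results show that their order can decide consistency, even for a well-specified model with a concave log-likelihood. In a bipartite Boltzmann machine with small $\|\theta_\star\|$ and large $m$, the argument for the local contraction (3.2) in Section 3.6 works for every $\eta<2$. If $n\to\infty$ is taken first, a chain started near $\theta_\star$ therefore converges to $\theta_\star$. In the order used in [2], the same chain gives an inconsistent estimate once $\eta>\eta_c$, for the parameters in Theorem 2.2. On $K_{N,N}$ it reports at least $25$ times the true coupling.

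They also did not expect CD to do better than exact gradient ascent, a remark made about non-convex models. Proposition 4.1(b) shows that CD can do better even in an exponential family. The Monte Carlo noise lets the chain leave a local minimum of $U$ in which the exact iteration stays forever.

The results have three limitations. First, the exact threshold is proved for finite families, near a centre of symmetry, for long MCMC runs and for a large parameter set. We do not determine the threshold of a given asymmetric family or of a given short run, nor the behavior at $\eta=\eta_c$. Second, the family in Section 4.2 uses the projection, and its dimension grows as $A\downarrow1$. The best constant for long runs in a fixed dimension remains open. Third, the theorems concern the limit $t\to\infty$. The transitions used in the proofs can be exponentially rare in $n$, so a run of practical length may stay near the first attractor that it meets.
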